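# The Variance of Learning a Baseline in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Counterfactual Regret Minimization (MCCFR) is often run with baselines that reduce the variance of its sampled values. The analysis of Davis, Schmid and Bowling treats the baseline as given. In practice it is learned from values that other learned baselines have already corrected. We determine what this feedback costs.

For a fixed strategy sampled on-policy, exponential averaging at rate $\alpha$ gives a cumulative variance over $T$ iterations of $\Theta(T^{1+\gamma})$ in the worst game, where $\gamma=\log_2\left(1+\frac{\alpha}{4-2\alpha}\right)$. Using no baseline gives at most $T$. At the standard rate $\alpha=1/2$, the worst-case exploitability of MCCFR on a family of one-decision games degrades from $T^{-1/2}$ to about $T^{-0.389}$. Variance-reduced MCCFR (VR-MCCFR) can be slower than plain MCCFR by a factor exponential in the depth. The predictive baseline avoids these failures. We show that its cumulative variance is $O(\log T)$ even under ordinary outcome sampling, and that this is tight.

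## 1 Introduction

Large games of imperfect information are commonly solved with Counterfactual Regret Minimization (CFR) [3]. When the tree is too large to traverse, MCCFR [4] updates along sampled trajectories, and its guarantee then depends on the variance of the sampled values [5].

Schmid et al. [2] reduced this variance by applying a control variate, called a baseline, at every step of the trajectory. Davis, Schmid and Bowling [1] generalized the construction and proposed the learned history baseline and the predictive baseline. They bounded the variance in terms of the baseline's error. They also proved that the predictive baseline becomes exact under public outcome sampling.

Outside that case, their analysis does not say how large the error of a learned baseline is. Two effects make this a real question. The baseline at a history is trained on values that contain the errors of all the baselines below it. Its target also moves, because the sampled values drive the strategy.

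In this work we ask: **how much variance remains once the learning of the baseline is accounted for?** We give an exact formula for the first effect and show that it compounds from level to level. In a large game it makes the variance *grow* as a power of time, and we find the worst-case exponent over all games. We prove that this slows the convergence of MCCFR itself. The second effect turns out to be mild, provided that the baseline forgets old samples.

The table gives worst-case cumulative variance over $T$ iterations of outcome sampling.

| Baseline | Arbitrarily large game, fixed strategy, on-policy sampling | Fixed game, regret matching$^+$, $T\to\infty$ |
|---|---|---|
| Learned history, simple averaging | at most $8T$ | $\Theta(T)$ |
| Learned history, exponential averaging | $\Theta(T^{1+\gamma})$ | $O(\log T)$ |
| Predictive | at most $T$ | $\Theta(\log T)$ |

Each averaging rule fails in one regime, while the predictive baseline does well in both.

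## 2 Background

We consider finite two-player zero-sum extensive-form games with perfect recall. The root history is $\varnothing$, the terminal histories form the set $Z$, and player 1's utility satisfies $|u(z)|\le1$. We write $h\sqsubseteq h'$ if $h$ is a prefix of $h'$. A profile $\sigma$, which includes chance, reaches $h$ with probability $\pi^\sigma(h)$ and has expected utility $u(h|\sigma)$ from there. Its exploitability is the mean of the two players' best-response values.

### 2.1 MCCFR with baselines

On iteration $t$, outcome sampling draws a terminal history $z$ from a sampling strategy $q^t$. Given a baseline $b^t$, it sets $\hat u(z)=u(z)$ and computes, for each proper prefix $h$ of $z$,

$$
\hat u(h,a)=b^t(h,a)+\frac{\mathbb 1(ha\sqsubseteq z)}{q^t(h,a)}\big(\hat u(ha)-b^t(h,a)\big),\qquad \hat u(h)=\sum_a\sigma^t(h,a)\,\hat u(h,a).\tag{1}
$$

Given the past and given that $h$ is sampled, these values are unbiased [1, Theorem 1]. Let $v_t$ be the variance of $\hat u(\varnothing)$ on iteration $t$, conditional on the earlier iterations. The **cumulative variance** is $V_T=\sum_{t\le T}v_t$.

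Define the errors $X(h)=\hat u(h)-u(h|\sigma)$ and $e(h,a)=b(h,a)-u(ha|\sigma)$. If $a$ is sampled at $h$, then (1) gives

$$
X(h)=\frac{\sigma(h,a)}{q(h,a)}\big(X(ha)-e(h,a)\big)+\sum_{a'}\sigma(h,a')\,e(h,a').\tag{2}
$$

The player $i$ who acts at $h$ adds the vector

$$
r=\pm\frac{\pi^\sigma_{-i}(h)}{\pi^q(h)}\big(\hat u(h,\cdot)-\hat u(h)\big)
$$

to the regrets stored at the current information set. Here $\pi_{-i}$ omits player $i$'s own probabilities, and the sign is $+$ for player 1. Regret matching (RM) plays in proportion to the positive part $\theta$ of the stored regrets, and uniformly if $\theta=0$. Regret matching$^+$ (RM$^+$) [6] also resets negative regrets to zero. For both rules $\langle\theta,r\rangle=0$, so the next vector $\theta'$ satisfies

$$
\langle\theta,\theta'\rangle\ge\|\theta\|_2^2,\qquad\|\theta'\|_2^2\le\|\theta\|_2^2+\|r\|_2^2.\tag{3}
$$

### 2.2 Baselines

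All baselines start at zero and change only along the sampled trajectory.

**Learned history baseline.** The entry $b(h,a)$ averages the past values of $\hat u(ha)$. *Simple averaging* takes their mean. *Exponential averaging* with rate $\alpha\in(0,1]$ sets $b\leftarrow(1-\alpha)b+\alpha\hat u(ha)$.

**Learned infoset baseline.** This is the baseline of VR-MCCFR [2]. It uses the same rules, but histories in one augmented information set of the updating player share their entries.

**Predictive baseline.** Following [1, Algorithm 2], the sampled entries are updated from the bottom up. If $ha$ is terminal, then $b^{t+1}(h,a)=u(ha)$. Otherwise $b^{t+1}(h,a)=\sum_{a'}\sigma^{t+1}(ha,a')\,b^{t+1}(ha,a')$.

Throughout we write

$$
\beta=\alpha(2-\alpha),\qquad\kappa=\frac{\alpha}{2-\alpha},\qquad\rho=1+\frac\kappa2,\qquad\gamma=\log_2\rho .
$$

For $\alpha=1/2$, the rate used in [1], we have $\rho=7/6$ and $\gamma\approx0.222$.

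## 3 Variance of a learned baseline

We first hold the strategy fixed, which isolates the feedback between baselines. Actions with $\sigma(h,a)=q(h,a)=0$ are deleted, and $q$ is positive on all others.

**Theorem 1.** *Fix $\sigma$ and $q$, and use the learned history baseline with exponential averaging. For every $s>0$,*

$$
\sum_{t\ge1}\frac{\mathbb E v_t}{(1+s)^t}=\sum_{h\notin Z}\frac{\pi^\sigma(h)^2}{\pi^q(h)}\,A_s(h)\,B_s(h),
$$

*where*

$$
A_s(h)=\prod_{h'a\sqsubseteq h}\left(1+\frac{\alpha^2\,(1-q(h',a))\,\pi^q(h'a)}{\beta\,\pi^q(h'a)+s}\right),
$$

$$
B_s(h)=\int_0^\infty e^{-s\tau}\;\mathbb E\,\mathrm{Var}_{a\sim q(h,\cdot)}\!\left[\frac{\sigma(h,a)}{q(h,a)}(1-\alpha)^{N_a(\tau)}u(ha|\sigma)\right]d\tau ,
$$

*and the $N_a(\tau)$ are independent Poisson variables with means $\pi^q(ha)\tau$.*

Setting $\alpha=0$ recovers the decomposition of [1, Lemma 3] for the zero baseline. The term $B_s(h)$ is the noise created at $h$, which learning eventually removes. The factor $A_s(h)\ge1$ is the cost of learning: each ancestor stores part of that noise and releases it on later iterations.

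The following game makes this factor large.

**The coin game $G(d,\Delta)$.** Let $d\ge1$ and $0\le\Delta\le1$. Player 1 either *stops* and receives $\Delta$, or *plays*. After play, chance flips $d$ hidden fair $\pm1$ coins in sequence, and player 1 receives their product. Player 2 has no moves.

Informally, each coin with a trained baseline multiplies the incoming variance by $\rho$. After $t$ iterations about $\log_2t$ levels have been trained, which suggests a variance of $t^\gamma$. The next theorem confirms this and shows that no game has a larger exponent.

**Theorem 2.** *Fix $\sigma$ and sample on-policy, so that $q=\sigma$. There are constants $C,c>0$ and an integer $K\ge1$, depending only on $\alpha$, such that the following hold.*

*(a) In every game, the predictive baseline has $V_T\le T$, and the learned history baseline with simple averaging has $\mathbb EV_T\le8T$.*

*(b) In every game, the learned history baseline with exponential averaging has $\mathbb EV_T\le C\,T^{1+\gamma}$.*

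*(c) In $G(d,0)$ with the uniform strategy, that baseline has $\mathbb EV_T\ge c\,T^{1+\gamma}$ at $T=K2^d$.*

All proofs appear in the appendices. The constants do not depend on the size, depth or branching of the game. Every ratio $\sigma/q$ equals one here, so the growth is not caused by off-policy sampling.

## 4 Effect on convergence

High variance could come from rare outliers that regret matching barely notices. We show that it does slow the algorithm.

**Theorem 3.** *Run MCCFR on $G(d,\Delta)$ with uniform sampling, RM or RM$^+$, and uniform or linear strategy averaging. Let $\mathcal X_T(d,\Delta)$ be the expected exploitability of the average strategy after $T$ iterations.*

*(a) With no baseline or the predictive baseline, $\mathcal X_T(d,\Delta)\le5/\sqrt T$ for all $d$ and $\Delta$.*

*(b) With the learned history baseline and exponential averaging at a fixed rate $\alpha\le1/2$,*

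$$
\sup_{d,\Delta}\mathcal X_T(d,\Delta)=\Theta\big(T^{-(1-\gamma)/2}\big).
$$

*(c) With the learned infoset baseline and exponential averaging at any rate, for every $d\ge2$ and all $T\ge T_0(d,\alpha)$,*

$$
\sup_\Delta\mathcal X_T(d,\Delta)\ge c\,\sqrt{\rho^d/T},
$$

*where $c>0$ is an absolute constant.*

Part (b) is attained on games with $\Theta(T)$ histories, so it does not contradict convergence in each fixed game. Part (c) persists as $T\to\infty$. At $\alpha=1/2$, VR-MCCFR needs $\Omega((7/6)^d)$ times as many iterations as plain MCCFR to give the same guarantee.

Part (b) also covers public outcome sampling. If the coins are made public, every information set and public state is a single history. The two learned baselines then coincide, as do the two sampling schemes. The lower bound therefore applies to the algorithm settings used in [1, Section 6].

## 5 Changing strategies

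We now fix the game and let regret matching choose the strategies. Under outcome sampling the predictive baseline is no longer exact, because an update at an information set changes the values of histories that were not sampled. Its total error is nevertheless very small.

**Theorem 4.** *Run outcome-sampling MCCFR on any game with RM or RM$^+$, and with simultaneous or alternating updates. Suppose that $q^t(h,a)\ge q_0>0$ always. Use the predictive baseline, or the learned history baseline with exponential averaging. The latter may be clipped to $[-1,1]$ after each update. Then almost surely*

$$
\limsup_{T\to\infty}\frac{V_T}{\ln T}\le C,
$$

*where $C$ depends only on the game, $q_0$ and $\alpha$. The same holds for the cumulative squared error of every baseline entry.*

The reason is that regret matching can turn its regret vector only by lengthening it. However noisy the inputs are, the squared strategy changes sum to $O(\log T)$.

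For lower bounds we use the **guessing game**. Chance deals a hidden uniform card $\xi\in\{\pm1\}$, player 1 picks $a\in\{\pm1\}$, and the utility is $\xi a$.

**Theorem 5.** *Run MCCFR on the guessing game with uniform sampling and RM$^+$.*

*(a) With the predictive baseline, $\liminf_T V_T/\ln T\ge1/288$ almost surely.*

*(b) With the learned history baseline and simple averaging, $\mathbb EV_T=\Theta(T)$.*

These results suggest clipping as a repair for exponential averaging. Under on-policy sampling in a game of depth $D$, any baseline with entries in $[-1,1]$ has $v_t\le4D$, by [1, Lemma 3]. Clipping therefore limits the amplification to a factor linear in the depth, and it keeps the guarantee of Theorem 4.

## 6 Related Work

The closest works are [1] and [2]. They prove unbiasedness and zero variance for exact baselines, and study the learned history and infoset baselines empirically. Our results are consistent with their theorems. DREAM [7] trains a neural baseline by expected SARSA, whose target resembles the predictive update. ESCHER [8] addresses variance from importance weights, which is a different source from the one in Theorem 2.

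Estimating a control variate from data is known to cost some efficiency [10]. In the other direction, Munos [9] shows that repeatedly refitted control variates reduce variance geometrically in a fixed Markov chain, given enough samples per stage. Recent work studies the variance of temporal-difference learning [12] and the suboptimality of exact value functions as control variates [13]. At $\alpha=1$, one step of (1) is the SAGA estimator [11]. We know of no earlier analysis of the amplification caused by nesting such estimators.

Farina et al. [14] relate the stability of RM$^+$ to the norm of its regret vector, and Anagnostides et al. [15] use the monotone growth of that norm. Lemma 5 is a short consequence of these ideas. The moment argument in Lemma 4 follows the method used for multiplicative cascades [16].

## 7 Conclusion and Future Work

A baseline trained on baseline-corrected values amplifies the noise beneath it. We found the exact worst-case exponent of this effect and showed that it can make variance-reduced MCCFR slower than plain MCCFR. We also showed that the zero-variance property of the predictive baseline survives under outcome sampling, up to a logarithmic total.

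Some cases remain open. Theorem 3(b) is proved only for $\alpha\le1/2$, although Theorem 2 holds at every rate. Theorem 4 excludes opponent on-policy sampling, whose probabilities can vanish. It also controls only the sampled values, and not the variance from choosing which histories to update. Finally, our lower bounds use constructed games, and we have not measured the amplification in poker.

# Appendices

## A Proof of Theorem 1

Give each history its own independent list of sampled actions, used one per visit. Let $X_{h,k}$ be the error $X(h)$ on the $k$th visit to $h$. With a learned history baseline, the sequence $(X_{h,k})_k$ depends only on the lists at and below $h$. By unbiasedness it is a martingale difference sequence.

Fix $h$, and write $q_a=q(h,a)$ and $\lambda_a=\sigma(h,a)/q_a$. Suppose that $a$ has been sampled $N_a$ times at $h$, and that the baseline gives these samples weights $w_j$. Then $e(h,a)=\eta_a-m_a$, where

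$$
\eta_a=\sum_{j\le N_a}w_jX_{ha,j},\qquad m_a=\Big(1-\sum_{j\le N_a}w_j\Big)u(ha|\sigma).
$$

**Lemma 1.** *For either averaging rule, conditionally on the counts $(N_a)_a$, the error on the next visit to $h$ has second moment*

$$
\sum_aq_a\lambda_a^2\,\mathbb EX_{ha,N_a+1}^2+\sum_aq_a(1-q_a)\lambda_a^2\,\mathbb E\eta_a^2+\mathrm{Var}_{a\sim q}[\lambda_am_a].
$$

*Proof.* In (2), the new error $X(ha)$ has mean zero given the past and the sampled action. The second moment is therefore the first sum plus $\mathbb E\,\mathrm{Var}_{a\sim q}[\lambda_a(\eta_a-m_a)]$. Given the counts, the $m_a$ are constants. The $\eta_a$ are centered and independent, because they depend on disjoint subtrees. Expanding the variance gives the other two terms. ∎

Now run the iterations at the arrival times of an independent Poisson process of rate 1. Visits to $h$ occur at times $\tau_{h,k}$, at rate $\pi=\pi^q(h)$. Define

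$$
L(h)=\mathbb E\sum_ke^{-s\tau_{h,k}}X_{h,k}^2 .
$$

Then $L(\varnothing)$ is the left side of the theorem, and $L$ vanishes on $Z$.

To compute $L(h)$, we average Lemma 1 over the independent Poisson counts $N_a(\tau)$ and integrate against $\pi e^{-s\tau}d\tau$. The first term gives $\sum_a\lambda_a^2L(ha)$. The third gives $\pi B_s(h)$, since $m_a=(1-\alpha)^{N_a}u(ha|\sigma)$.

For the second term, a sample of age $y$ has expected squared weight $\alpha^2e^{-\beta\pi q_ay}$. This holds because $\mathbb E(1-\alpha)^{2N}=e^{-\beta\mu}$ when $N$ is Poisson with mean $\mu$. Hence

$$
\int_0^\infty e^{-s\tau}\,\mathbb E\eta_a^2\,d\tau=\frac{\alpha^2L(ha)}{\beta\pi q_a+s}.
$$

Altogether,

$$
L(h)=\pi B_s(h)+\sum_a\lambda_a^2\left(1+\frac{\alpha^2(1-q_a)\pi q_a}{\beta\pi q_a+s}\right)L(ha).
$$

Unrolling this recursion from the root proves the theorem. ∎

## B Proof of Theorem 2

Here $\lambda_a=1$, and we write $\pi(h)=\pi^\sigma(h)=\pi^q(h)$. We use the elementary bound

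$$
\mathrm{Var}_{a\sim q}[m_a]=\sum_{a<a'}q_aq_{a'}(m_a-m_{a'})^2\le2\sum_aq_a(1-q_a)m_a^2.\tag{4}
$$

### B.1 Part (a)

**Predictive baseline.** With $\sigma$ fixed, the identity $b(h,a)=\sum_{a'}\sigma(ha,a')b(ha,a')$ holds at all times for nonterminal $ha$. So (1) telescopes to

$$
\hat u(h)=\sum_a\sigma(h,a)b(h,a)+u(z)\,\mathbb 1(z\text{ was not sampled before}).\tag{5}
$$

This gives $v_t\le1$.

**Simple averaging.** Let $\psi(0)=2$ and $\psi(j)=\min(2,8/j)$ for $j\ge1$. Put

$$
\Phi(n)=1+\sum_{j=0}^{n-1}\frac{\psi(j)}{j+1}.
$$

Then $\Phi(n)\le1+\frac{25}6+2<8$ and $\Phi(n)\le1+2n$. We show that $\mathbb EX_{h,n+1}^2\le\Phi(n)$, by induction on the height of $h$. Terminal histories have no error. On the first visit to $h$, all baselines below it are zero, so the variance is at most $1=\Phi(0)$.

Let $n\ge1$. Given $N_a\ge1$, the inductive hypothesis yields $\mathbb E\eta_a^2\le\Phi(N_a-1)/N_a\le\psi(N_a)$. Also $|m_a|\le\mathbb 1(N_a=0)$. By Lemma 1 and (4),

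$$
\mathbb EX_{h,n+1}^2\le\sum_aq_a\big(\mathbb E\Phi(N_a)+(1-q_a)\,\mathbb E\psi(N_a)\big),\qquad N_a\sim\mathrm{Bin}(n,q_a).
$$

Both $1-N/n$ and $\psi(N)$ are nonincreasing in $N$, so

$$
(1-q_a)\,\mathbb E\psi(N_a)\le\mathbb E\big[(1-N_a/n)\psi(N_a)\big].
$$

It remains to check that $(1-N/n)\psi(N)\le\Phi(n)-\Phi(N)$. This is immediate for $N=0$. For $N\ge1$, the sequence $j\psi(j)$ is nondecreasing, so

$$
\Phi(n)-\Phi(N)=\sum_{j=N}^{n-1}\frac{j\psi(j)}{j(j+1)}\ge N\psi(N)\Big(\frac1N-\frac1n\Big).\qquad∎
$$

### B.2 Part (b)

The following inequality identifies the fair coin as the worst case. Note that $0<\kappa\le1$ and $0<\gamma<1$.

**Lemma 2.** *Let $f(q)=q^\gamma(1+\kappa(1-q))$. Every probability vector satisfies $\sum_aq_a\max\{f(q_a),\gamma\}\le1$.*

*Proof.* The function $\ln f$ is concave and vanishes at $1/2$ and $1$. So $f$ is nondecreasing and at most 1 on $(0,1/2]$. This settles the case where all $q_a\le1/2$.

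Otherwise, let $q>1/2$ be the largest entry and put $m=1-q$. The sum is at most $qf(q)+m\max\{f(m),\gamma\}$. We have

$$
qf(q)\le q^\gamma(1-m)(1+m)\le1-\gamma m,
$$

so it suffices to prove $qf(q)+mf(m)\le1$. Put $q=(1+x)/2$. The binomial series gives

$$
qf(q)+mf(m)=2^{-\gamma}\sum_{k\ge0}\left[(1+\kappa)\binom{1+\gamma}{2k}-\frac\kappa2\binom{2+\gamma}{2k}\right]x^{2k}.
$$

For $k\ge2$, the first binomial coefficient has $2k-2$ negative factors and the second has $2k-3$. The bracket is therefore positive for $k\ge2$, so the expression is convex as a function of $x^2\in[0,1]$. It equals 1 at both endpoints. ∎

Fix $s\in(0,1]$. Call $h$ *heavy* if $\pi(h)\ge s$, and *light* otherwise. Draw a trajectory $h_0,h_1,\dots$, and let $q_k$ be the probability of the step from $h_k$ to $h_{k+1}$. By Theorem 1,

$$
L(\varnothing)=\mathbb E\sum_{k:\,h_k\notin Z}A_s(h_k)B_s(h_k).
$$

Let $h_\nu$ be the last heavy history on the trajectory. Define $\Lambda_k=\prod_{i<k}(1+\kappa(1-q_i))$. Since $\alpha^2/\beta=\kappa$, we have $A_s(h_k)\le\Lambda_k$.

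By Lemma 2, the process $\prod_{i<k}\max\{f(q_i),\gamma\}$ is a supermartingale. Stop it at the first history that is light or terminal. Its stopped value is at least $\gamma\,\pi(h_\nu)^\gamma\Lambda_\nu$, so

$$
\mathbb E\Lambda_\nu\le s^{-\gamma}/\gamma.\tag{6}
$$

**Heavy histories.** By (4), $B_s(h_k)\le\frac2s\mathbb E[1-q_k\mid h_k]$. Also $\kappa\Lambda_k(1-q_k)=\Lambda_{k+1}-\Lambda_k$ and $\Lambda_{k+1}\le2\Lambda_k$. By telescoping, the heavy histories contribute at most $\frac4{\kappa s}\mathbb E\Lambda_\nu$.

**Light histories.** Along the light part of the trajectory,

$$
\sum_{k>\nu}(1-q_k)\pi(h_{k+1})\le\sum_{k>\nu}\big(\pi(h_k)-\pi(h_{k+1})\big)\le s.\tag{7}
$$

Hence $A_s(h_k)\le2e\Lambda_\nu$ for $k>\nu$. Split $(1-\alpha)^{N_a}u(ha|\sigma)$ into $u(ha|\sigma)$ and a remainder of absolute value at most $\mathbb 1(N_a\ge1)$. Using (4) and $\Pr[N_a(\tau)\ge1]\le\pi(ha)\tau$, we get

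$$
B_s(h)\le\frac2s\,\mathrm{Var}_a[u(ha|\sigma)]+\frac4{s^2}\sum_aq(h,a)(1-q(h,a))\,\pi(ha).
$$

Condition on the first light history. Along the rest of the trajectory, the expected sum of $\mathrm{Var}_a[u(h_ka|\sigma)]$ is the conditional variance of $u(z)$, which is at most 1. By (7), the second terms have expected sum at most $4/s$. The light histories thus contribute at most $\frac{12e}s\mathbb E\Lambda_\nu$.

With (6), this gives $L(\varnothing)\le\gamma^{-1}(4/\kappa+12e)\,s^{-1-\gamma}$. Take $s=1/T$, and use $(1+s)^{-t}\ge1/e$ for $t\le T$. ∎

### B.3 Part (c)

Take $s=2^{-d}$. The last coin is flipped at $2^{d-1}$ histories $h$, each with $\pi(h)=s$. Considering only the event that $h$ has not yet been visited gives $B_s(h)\ge1/(2s)$. Also

$$
A_s(h)=\prod_{l=1}^d\left(1+\frac{\kappa/2}{1+2^{l-d}/\beta}\right)\ge\prod_{l=1}^d\frac{\rho}{1+2^{l-d}/\beta}\ge e^{-2/\beta}\rho^d.
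$$

So $L(\varnothing)\ge\frac14e^{-2/\beta}(2\rho)^d$. By part (b) and $(1+s)^{-1/s}\le1/2$, the iterations $t>K2^d$ contribute at most

$$
C(2\rho)^d\sum_{k\ge K}2^{-k}(k+1)^{1+\gamma}
$$

to $L(\varnothing)$. For a large enough $K=K(\alpha)$, this is at most half of the lower bound. The remaining iterations give $\mathbb EV_{K2^d}\ge\frac18e^{-2/\beta}(2^d)^{1+\gamma}$. ∎

## C Proof of Theorem 3

In this appendix $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We use Doob's $L^2$ maximal inequality and three published inequalities. In the first two, $(D_k)$ is a martingale difference sequence and $p\ge2$.

- **(M1)** [17] For a constant $a$, $\ \|a+\sum D_k\|_p^2\le a^2+(p-1)\sum\|D_k\|_p^2$.
- **(M2)** [18] For predictable $|y_k|\le1$, $\ \|\sum y_kD_k\|_p\le(p-1)\|\sum D_k\|_p$. Also $\|\sum D_k\|_p\le(p-1)\|(\sum D_k^2)^{1/2}\|_p$.
- **(M3)** [19] For independent centered $Y_k$ and $1\le\omega\le2$, $\ \mathbb E|\sum Y_k|^\omega\le2\sum\mathbb E|Y_k|^\omega$.

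Let $y_t=\sigma^t(\text{play})$, and let $g_t=\hat u(\varnothing,\text{play})-\hat u(\varnothing,\text{stop})$. The regret increments are $(1-y_t)g_t$ for play and $-y_tg_t$ for stop.

Write $g_t=\zeta_t+\delta_t$ with $\zeta_t=\hat u(\varnothing,\text{play})$. The $\zeta_t$ are martingale differences that depend on neither $\Delta$ nor the strategy. For every baseline considered, $|\delta_t|\le2\Delta$. A strategy that plays with probability $y$ has exploitability $\Delta y/2$.

### C.1 Upper bounds

The conditional mean of $g_t$ is $-\Delta$. So $\Delta\sum_t\mathbb Ey_t$ is the expected cumulative regret of stop, which is at most $(\sum_t\mathbb Eg_t^2)^{1/2}$ by (3). Every averaging weight is at most $2/T$, and hence

$$
\mathcal X_T(d,\Delta)\le\frac1T\Big(\sum_{t\le T}\mathbb Eg_t^2\Big)^{1/2}.
$$

Without a baseline, $|g_t|\le2$. With the predictive baseline, (5) applies below the root and gives $|\zeta_t|\le3$, so $|g_t|\le5$. This proves part (a).

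With the learned history baseline, $\zeta_t/2$ is the root value of $G(d,0)$ under the uniform strategy. Theorem 2(b) then gives the upper bound in part (b).

### C.2 Regret matching under noise

**Lemma 3.** *For every $p>2$ and $R\ge1$ there is $\varepsilon\in(0,1)$ with the following property. Let $S=\sum_{t\le n}\zeta_t$ and $\lambda=\|S\|_2>0$. Suppose that*

$$
\|S\|_p\le R\lambda,\qquad\Big\|\max_{t\le n}|\zeta_t|\Big\|_2\le\varepsilon\lambda,\qquad\sum_{t\le n}|\delta_t|\le\varepsilon\lambda .
$$

*Then $\mathbb Ey_{n+1}\ge\varepsilon$ under both RM and RM$^+$.*

*Proof.* Both rules are scale invariant, so take $\lambda=1$. Define the martingales

$$
M_t=\sum_{i\le t}(1-y_i)\zeta_i,\qquad M'_t=-\sum_{i\le t}y_i\zeta_i,\qquad N_t=-\sum_{i\le t}\mathbb 1(y_i\le\tfrac12)\,y_i\zeta_i .
$$

Then $S=M_n-M'_n$. Put $m=\|M_n\|_2$, and note that $\|N_n\|_2\le m$. A star denotes the maximum absolute value up to time $n$.

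Let $P_t$ and $Q_t$ be the positive parts of the stored regrets of play and stop. Under either rule, each lies between the sum of all its increments and the largest sum over a final segment, which may be empty. Therefore

$$
M_t-\varepsilon\le P_t\le2M^*+\varepsilon,\qquad Q_n\ge M'_n-\varepsilon.
$$

Let $i\le n$ be the last iteration with $y_i>1/2$. Then $Q_{i-1}\le P_{i-1}$, so $Q_i\le P_{i-1}+|g_i|$. If there is no such iteration, take $i=0$ and $Q_0=0$. After iteration $i$, the increments of stop agree with those of $N$, up to a total error of $\varepsilon$. Hence

$$
Q_n\le2M^*+2N^*+\max_t|\zeta_t|+3\varepsilon.
$$

Doob's inequality gives $\mathbb EQ_n\le8m+4\varepsilon$. Since $M'_n$ is centered,

$$
\|S\|_1\le m+2\,\mathbb E(M'_n)^+\le17m+10\varepsilon.
$$

Hölder's inequality gives $\|Y\|_2^{2(p-1)}\le\|Y\|_1^{p-2}\|Y\|_p^p$ for any $Y$. Taking $Y=S$ yields $\|S\|_1\ge c_1:=R^{-p/(p-2)}$. So $m\ge c_1/20$ if $\varepsilon$ is small enough.

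By (M2), $\|M_n\|_p\le(p-1)R$. Taking $Y=M_n$ now yields $\|M_n\|_1\ge c_2$ for some $c_2=c_2(p,R)>0$. Thus $\mathbb EP_n\ge c_2/2-\varepsilon\ge c_2/4$ for small $\varepsilon$.

Finally, $P_n=y_{n+1}(P_n+Q_n)$, and (3) gives $\mathbb E(P_n+Q_n)^2\le2\sum_t\mathbb Eg_t^2\le8$. By Cauchy–Schwarz,

$$
\mathbb Ey_{n+1}\ge\mathbb Ey_{n+1}^2\ge c_2^2/128.
$$

Choose $\varepsilon$ smaller than this as well. ∎

### C.3 Lower bound in part (b)

We must show that the variance in Theorem 2(c) is not carried by rare events.

**Lemma 4.** *Use the learned history baseline with exponential averaging and $\alpha\le1/2$. There are absolute constants $p>2$, $C$ and $\vartheta<1$ such that, for all $n\ge2^d$,*

$$
\Big\|\sum_{t\le n}\zeta_t\Big\|_p^2\le Cn\rho^d,\qquad\Big\|\max_{t\le n}|\zeta_t|\Big\|_2^2\le C\vartheta^dn\rho^d.
$$

*Proof.* **Step 1: moving weights down the tree.** Let $\epsilon_{t,0}=1$ if play is sampled on iteration $t$, and $-1$ otherwise. Let $\epsilon_{t,1},\dots,\epsilon_{t,d-1}$ be the first $d-1$ coins. After stop, we flip dummy coins in a dummy subtree whose values are all zero.

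Let $X_{t,l}$ be the value returned from depth $l$ in $G(d,0)$ under the uniform strategy, so that $\zeta_t=2X_{t,0}$. At the history $h$ of depth $l<d$, equation (1) reads

$$
X_{t,l}=X_{t,l+1}-\tfrac12\epsilon_{t,l}\big(b^t(h,+)-b^t(h,-)\big).\tag{8}
$$

After play, $X_{t,d}=\frac12u(z)\big((1-\alpha)^{N_+}+(1-\alpha)^{N_-}\big)$, where $N_\pm$ count the earlier outcomes of the last coin at that history. So, conditionally on all the $\epsilon_{t,l}$, the $X_{t,d}$ are martingale differences bounded by 1.

Fix deterministic weights $w_{j,0}$ for $j\le n$. For given $j$ and $l$, let $j=j_0<j_1<j_2<\dots\le n$ be the iterations from $j$ onward that visit the same depth-$l$ history as $j$. Let $n_k$ count the indices $1\le i<k$ with $\epsilon_{j_i,l}=\epsilon_{j,l}$. Define

$$
w_{j,l+1}=w_{j,l}-\frac\alpha2\,\epsilon_{j,l}\sum_{k\ge1}\epsilon_{j_k,l}\,(1-\alpha)^{n_k}\,w_{j_k,l}.\tag{9}
$$

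Expanding the baselines in (8) shows that $\sum_jw_{j,l}X_{j,l}$ does not depend on $l$. Put $E_l=\sum_jw_{j,l}^2$. Applying (M1) conditionally at depth $d$ gives, for $p\ge2$,

$$
\Big\|\sum_jw_{j,0}X_{j,0}\Big\|_p^2\le(p-1)\,\|E_d\|_{p/2}.\tag{10}
$$

**Step 2: one level.** Let $\mathcal G_l$ be generated by the signs at depths less than $l$. It determines the weights $w_{\cdot,l}$ and the indices $j_k$. Given $\mathcal G_l$ and $\epsilon_{j,l}$, the summands in (9) are martingale differences in $k$, and $n_k\sim\mathrm{Bin}(k-1,1/2)$. Thus

$$
\mathbb E[w_{j,l+1}^2\mid\mathcal G_l]=w_{j,l}^2+\frac{\alpha^2}4\sum_{k\ge1}\Big(1-\frac\beta2\Big)^{k-1}w_{j_k,l}^2.
$$

Each map $j\mapsto j_k$ is injective, so summing over $j$ gives

$$
\mathbb E[E_{l+1}\mid\mathcal G_l]\le\rho E_l.\tag{11}
$$

Let $\mu=(1+(1-\alpha)^3)/2$. By (M1) with $p=3$,

$$
\mathbb E\big[|w_{j,l+1}|^3\mid\mathcal G_l\big]^{2/3}\le w_{j,l}^2+\frac{\alpha^2}2\sum_{k\ge1}\mu^{2(k-1)/3}w_{j_k,l}^2.
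$$

The coefficients sum to at most $\varrho:=1+\frac{\alpha^2}{2(1-\mu^{2/3})}$. Minkowski's inequality, applied in conditional $L^{3/2}$ and in $\ell^{3/2}$ respectively, gives

$$
\|E_{l+1}\|_{3/2}\le\varrho\,\|E_l\|_{3/2},\qquad\sum_j\mathbb E|w_{j,l+1}|^3\le\varrho^{3/2}\sum_j\mathbb E|w_{j,l}|^3.\tag{12}
$$

By concavity, $1-\mu^{2/3}\ge\frac23(1-\mu)=\alpha(1-\alpha+\alpha^2/3)$. Therefore

$$
\frac{\varrho-1}{\rho-1}\le\frac{2-\alpha}{1-\alpha+\alpha^2/3}\le\frac{18}7,
$$

where the last inequality is equivalent to $(1-2\alpha)(4-3\alpha)\ge0$. Since $\rho-1\le1/6$, we get $\varrho/\rho\le60/49<2^{1/3}$. Fix $p\in(2,3)$ so close to 3 that

$$
\vartheta:=\tfrac{60}{49}\,2^{2/p-1}<1.
$$

**Step 3: the maximum.** Take $w_{j,0}=\mathbb 1(j=t)$. Then (10) and (12) give $\|X_{t,0}\|_3^2\le2\varrho^d$. Since $n\ge2^d$,

$$
\Big\|\max_t|X_{t,0}|\Big\|_2^2\le2n^{2/3}\varrho^d\le2n\,2^{-d/3}\varrho^d\le2\vartheta^dn\rho^d.
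$$

**Step 4: the sum.** Take $w_{j,0}=1$ for all $j$, and put $\omega=p/2$. For a history $h$ of depth $l$, let $E(h)$ be the sum of $w_{j,l}^2$ over the iterations that visit $h$. Let $U_j$ be the number of iterations that share their depth-$l$ history with $j$.

We have $U_j\sim1+\mathrm{Bin}(n-1,2^{-l})$ and $n2^{-l}\ge1$. So $\|U_j\|_k=O(n2^{-l})$ for each fixed $k$. Two applications of Hölder's inequality, together with (12), give

$$
\sum_{\mathrm{depth}(h)=l}\mathbb E\,E(h)^\omega\le\sum_j\mathbb E\big[U_j^{\omega-1}|w_{j,l}|^p\big]\le C\,n\,(n2^{-l})^{\omega-1}\varrho^{\omega l}\le C\big(n(\vartheta\rho)^l\big)^\omega.\tag{13}
$$

Given $\mathcal G_l$, the variables $E(h+)+E(h-)$ are independent as $h$ ranges over depth $l$, and their sum is $E_{l+1}$. We center them conditionally and apply (M3). With (11), and (13) at depth $l+1$, this gives

$$
\|E_{l+1}\|_\omega\le\rho\,\|E_l\|_\omega+C'n(\vartheta\rho)^{l+1}.
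$$

Since $E_0=n$ and $\vartheta<1$, it follows that $\|E_d\|_\omega=O(n\rho^d)$. Now apply (10). ∎

Given a large $T$, choose $d$ with $K2^d\le T/2<K2^{d+1}$, so that $\rho^d=\Theta(T^\gamma)$. For $T/2\le n\le T$, Theorem 2(c) gives

$$
\Big\|\sum_{t\le n}\zeta_t\Big\|_2^2=\Omega(T\rho^d).
$$

By Lemma 4, the first hypothesis of Lemma 3 holds with $R=R(\alpha)$, and the second holds once $d$ is large. The third holds for $\Delta=c'\sqrt{\rho^d/T}$ with a small enough $c'=c'(\alpha)$.

Thus $\mathbb Ey_{n+1}\ge\varepsilon$ throughout the second half of the run. These iterations carry at least a third of the averaging weight, so

$$
\mathcal X_T(d,\Delta)\ge\varepsilon\Delta/6=\Omega\big(T^{-(1-\gamma)/2}\big).\qquad∎
$$

### C.4 Part (c)

The coins are hidden, so there is one pair of baseline entries for each coin. Index the iterations that sample play by $k$. Let $Y_{k,l}$ be the value returned from coin $l$, and let $Y_{k,d+1}$ be the payoff. These values obey (8) with the shared baselines. For each $l$, they are martingale differences in $k$.

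The payoff is independent of coins $2,\dots,d$ taken together. So for $l\ge2$, the sequence $Y_{\cdot,l+1}$ is independent of all flips of coin $l$. Expanding the baselines gives

$$
\mathbb EY_{k,l}^2=\mathbb EY_{k,l+1}^2+\frac{\alpha^2}4\sum_{i=1}^{k-1}\Big(1-\frac\beta2\Big)^{i-1}\mathbb EY_{k-i,l+1}^2.
$$

By downward induction on $l$, $\mathbb EY_{k,2}^2\to\rho^{d-1}$ as $k\to\infty$.

The first coin is uncorrelated with the payoff and with each other coin. Its correction in (8) is therefore orthogonal to $Y_{k,2}$, so $\mathbb EY_{k,1}^2\ge\mathbb EY_{k,2}^2$. The root correction is likewise orthogonal to the value returned from below. Hence

$$
\liminf_t\mathbb E\zeta_t^2\ge2\rho^{d-1}.
$$

For fixed $d$, all values and baselines are bounded, and the baselines forget their initial values. To see this, compare two runs that use the same samples. Each update multiplies the difference in an entry by $1-\alpha$ and adds a bounded linear combination of deeper differences. Every entry is updated infinitely often. By induction from the bottom, all differences tend to zero almost surely, uniformly over bounded initial values.

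Let $\zeta_t^{(m)}$ be the value obtained by resetting the baselines $m$ iterations before $t$. By the previous paragraph, it approximates $\zeta_t$ in $L^4$ as $m\to\infty$, uniformly in $t>m$. The sequence $(\zeta_t^{(m)})_{t>m}$ is bounded, stationary and $m$-dependent. It follows that the variance of $n^{-1}\sum_{t\le n}\zeta_t^2$ tends to zero.

By (M2), for all large $n$,

$$
\Big\|\sum_{t\le n}\zeta_t\Big\|_4\le4\,\Big\|\sum_{t\le n}\zeta_t\Big\|_2,\qquad\Big\|\sum_{t\le n}\zeta_t\Big\|_2^2\ge n\rho^{d-1}.
$$

Take $\Delta=c'\sqrt{\rho^d/T}$ for a small absolute constant $c'$. Since $\zeta_t$ is bounded, Lemma 3 applies with $p=R=4$ for all large $T$ and all $T/2\le n\le T$. As before, $\mathcal X_T(d,\Delta)\ge\varepsilon\Delta/6$, and now $\varepsilon$ is an absolute constant. ∎

## D Proof of Theorem 4

Call a sequence $(x_t)$ *small* if $\limsup_T(\ln T)^{-1}\sum_{t\le T}x_t^2$ is almost surely at most a constant that depends only on the game, $q_0$ and $\alpha$. Finite sums, constant multiples and time shifts of small sequences are small.

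By induction on height, all values and baselines are bounded. The regret increments are therefore bounded too.

**Lemma 5.** *The sequence $D_t=\sum_I\|\sigma^{t+1}(I)-\sigma^t(I)\|_1$ is small.*

*Proof.* Fix an information set with $A$ actions. Its strategy is constant while $\theta=0$. Once $\theta\ne0$, (3) shows that $\|\theta\|_2$ never decreases. It also shows that consecutive unit vectors $x=\theta/\|\theta\|_2$ and $x'=\theta'/\|\theta'\|_2$ satisfy

$$
\|x-x'\|_2^2\le2\Big(1-\frac{\|\theta\|_2}{\|\theta'\|_2}\Big)\le2\ln\frac{\|\theta'\|_2}{\|\theta\|_2}.
$$

The corresponding strategies differ in $\ell^1$ by at most $2\|x-x'\|_1/\|x\|_1\le2\sqrt A\,\|x-x'\|_2$. Let $\theta^\circ$ be the first nonzero vector. The squared strategy changes up to time $T$ then sum to at most

$$
4+8A\ln\frac{\|\theta^T\|_2}{\|\theta^\circ\|_2}.
$$

By (3), $\|\theta^T\|_2=O(\sqrt T)$. The random constant $\|\theta^\circ\|_2$ does not affect the limit superior. ∎

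We show that each error sequence $e_t=e^t(h,a)$ is small, by induction on the height of $ha$. Let $F_t$ be the sum of $|e^t(h',a')|$ over all pairs with $h'\sqsupseteq ha$. It is zero if $ha$ is terminal, and otherwise it is small by the inductive hypothesis. Let $\chi_t$ indicate that $ha$ is sampled. Its conditional mean is at least a constant $p_0>0$.

A trajectory meets each information set at most once, so every history value changes by at most $D_t$ on iteration $t$. Suppose that $ha$ is sampled.

- Under exponential averaging, (2) shows that the new sample has error at most $CF_t$. Clipping can only reduce the baseline's error.
- Under the predictive update, $e_{t+1}$ is zero or a convex combination of the $e^{t+1}(ha,a')$.

Put $\alpha=1$ in the predictive case. In both cases,

$$
|e_{t+1}|\le(1-\alpha\chi_t)|e_t|+x_t,\qquad x_t=D_t+CF_t+F_{t+1},
$$

and $(x_t)$ is small. For any $\eta>0$, squaring gives

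$$
e_{t+1}^2\le(1+\eta-\alpha\chi_t)e_t^2+(1+1/\eta)x_t^2 .
$$

Summing over $t$,

$$
\alpha\sum_{t\le T}\chi_te_t^2\le e_1^2+\eta\sum_{t\le T}e_t^2+(1+1/\eta)\sum_{t\le T}x_t^2.\tag{14}
$$

We now use the conditional Borel–Cantelli lemma [20]. It states that for bounded nonnegative adapted variables, almost surely either the conditional means have a finite sum, or the ratio of the partial sums to the summed conditional means tends to 1. Applied to $\chi_te_t^2$, it gives

$$
\sum_{t\le T}\chi_te_t^2\ge\frac{p_0}2\sum_{t\le T}e_t^2-W
$$

for all $T$, with $W$ almost surely finite. Taking $\eta=\alpha p_0/4$ in (14) shows that $(e_t)$ is small, which completes the induction.

Finally, (2) gives $v_t\le C\sum_{h,a}e^t(h,a)^2$. ∎

## E Proof of Theorem 5

Let $Q_\pm$ be the stored regrets, and put $M=Q_++Q_-$ and $x_t=\sigma^t(+)-\sigma^t(-)$. The sampled action values at the decision lie in $[-2,2]$ and differ by at most 3. By (3), up to time $t$ we have $\|Q\|_2\le3\sqrt t$ and $M\le5\sqrt t$.

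Let $t^*$ be the almost surely finite time at which all four terminal histories have been sampled. After $t^*$, both baselines are exact at the terminal histories. A card $\xi$ then produces the update

$$
Q_+\leftarrow\big(Q_++2\xi\,\sigma(-)\big)^+,\qquad Q_-\leftarrow\big(Q_--2\xi\,\sigma(+)\big)^+ .
$$

By (2), for $t>t^*$,

$$
v_t=(x_t-\bar x_t)^2,\qquad\text{where }\ \bar x_t=\tfrac12\big(b^t(\varnothing,+)-b^t(\varnothing,-)\big).\tag{15}
$$

### E.1 Part (a)

Let $t>t^*+2$, and suppose that $\xi_{t-2}=+$ and $\xi_{t-1}=-$. The opposite case is symmetric. Then $b^t(\varnothing,+)=x_{t-1}$ and $b^t(\varnothing,-)=-x_t$, so

$$
v_t=\big(\sigma^{t-1}(+)-\sigma^t(+)\big)^2.
$$

Let $Q\ne0$ be the vector that defines $\sigma^{t-1}$. There are two cases.

- Suppose that $\sigma^{t-1}(+)\ge1/2$. Iteration $t-1$ raises $Q_-$ by at least 1 and does not raise $Q_+$. So $\sigma^t(+)\le Q_+/(M+1)$.
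- Suppose that $\sigma^{t-1}(+)<1/2$. Iteration $t-2$ did not lower $\sigma(+)$, so $\sigma^{t-2}(-)>1/2$ and hence $Q_+\ge1$. Iteration $t-1$ lowers $Q_+$ by at least 1 and does not lower $Q_-$. So $\sigma^t(+)\le(Q_+-1)/(M-1)$.

In both cases $\sigma(+)$ falls by at least $1/(2(M+1))$, which gives $v_t\ge1/(144t)$. The events $\{\xi_{t-2}\ne\xi_{t-1}\}$ are independent and have probability $1/2$. The claim follows from the strong law of large numbers and summation by parts. ∎

### E.2 Part (b)

The $v_t$ are bounded, so it suffices to show that $\liminf_t\mathbb Ev_t>0$. Consider the window consisting of the $\lfloor t/400\rfloor$ iterations just before $t$. With probability tending to 1, three things hold at the start of the window:

1. The time $t^*$ has passed.
2. Each card has been dealt at least $t/4$ times.
3. $\|Q\|_2^2\ge t/4$.

For the third, (3) implies $\|Q'\|_2^2\ge\|Q\|_2^2+\|Q'-Q\|_2^2$. After $t^*$, with conditional probability at least $1/2$, the card favors an action of probability at most $1/2$. The regret of that action then rises by at least 1.

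Condition on such a start. By symmetry, assume that $\bar x\le0$ there. Each root baseline averages at least $t/4$ numbers in $[-2,2]$, so it moves by at most $1/25$ during the window. Thus $\bar x_t\le1/25$.

Consider the event that the walk $\sum2\xi_i$ rises by more than $6\sqrt t$ over the window and ends within $\sqrt t/4$ of its maximum on the window. By Donsker's theorem, this event has probability bounded away from zero as $t\to\infty$.

On each iteration, $Q_+-Q_-$ changes by at least $2\xi_i$, unless $Q_-$ is reset to zero. Since $|Q_+-Q_-|\le3\sqrt t$, the event forces such a reset. Just after the last one, $Q_+-Q_-=\|Q\|_2\ge\sqrt t/2$. At the end of the window we therefore have $Q_+-Q_-\ge\sqrt t/4$, and so $x_t\ge1/20$.

By (15), $v_t\ge(1/20-1/25)^2=10^{-4}$ with probability bounded away from zero. ∎
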